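# A Square-Root Law for Optimal Intervention Design in Well-Conditioned Linear Causal Models with Unknown Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Steering a system to a prescribed state through sequential experiments is a basic task in biology and engineering. We ask how many experiments it takes when the causal graph is dense and unknown, and how much is gained by choosing them adaptively. We consider acyclic linear Gaussian models on $p$ variables whose total-effect matrix and its inverse have spectral norm at most $\kappa$. An experiment is a shift intervention with any number of targets and polynomially many samples. We give an efficient strategy that approximately matches any target mean with $\tilde O(\kappa^2\sqrt p)$ experiments, or with $\tilde O(\kappa^4p/R)$ experiments in $R\le\sqrt p$ rounds. It needs no causal order, no sparsity and no faithfulness, and it allows latent confounding. Conversely, for every $\gamma>0$ there is a constant $\kappa$ for which, under confounding, every $R$-round strategy needs $\Omega(p/R^{1+\gamma})$ experiments, even if it is given the graph. With unlimited rounds it needs $\Omega(p^{1/(2+\gamma)})$. The exponent $1/2$ therefore cannot be lowered uniformly in $\kappa$.

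## 1 Introduction

Many problems in science and engineering ask for an intervention that moves a system to a desired state. In cellular reprogramming, for example, one looks for a combination of genetic perturbations that turns one cell type into another. Two resources are scarce in such a search: distinct experiments, and rounds in which the next experiments can be planned from earlier results.

Zhang, Cammarata, Squires, Sapsis and Uhler [1] formulated this task as matching a target mean by shift interventions in a linear causal model. They proposed an active learning method and showed empirically that it outperforms passive sampling. Their analysis assumes a known graph and no latent confounders, and they list both assumptions as limitations. It does not bound the number of experiments that are needed.

The obvious strategy shifts each of the $p$ variables once and solves the resulting linear system. For general linear systems this is essentially optimal, even with perfect conditioning [3]. It is also essentially optimal for learning the $p(p-1)/2$ weights of a dense causal model from mean responses.

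We show that a well-conditioned acyclic system can be steered with far fewer experiments. About $\sqrt p$ suffice, although the experimenter knows only that *some* causal order exists. With $R\le\sqrt p$ rounds, about $p/R$ suffice. A nearly matching lower bound holds even when the graph is known. In the worst case over graphs, the saving thus comes from acyclicity and adaptivity together, and knowing the graph adds little.

The strategy uses a randomized estimate of the total effects that has no false positives and almost no bias. The lower bound uses a well-conditioned network that carries a signal over a distance almost as large as its size. We describe the strategy in Section 3, state the theorems in *Methods*, and prove them in the Supplementary Information, where we also review earlier work.

## 2 Problem Setup

Under a shift intervention $a\in\mathbb R^p$, the state of the system satisfies

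$$x=Bx+a+\epsilon,\qquad \epsilon\sim\mathcal N(0,\Sigma).$$

The nonzero entries of $B$ form a directed acyclic graph (DAG). The covariance $\Sigma$ need not be diagonal, so latent confounders are allowed. The *total-effect matrix* is $A=(I-B)^{-1}$, and the interventional mean is $Aa$. For a target mean $\mu^*\neq0$, the optimal intervention is $a^*=(I-B)\mu^*$.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. Let $\mathcal M(p,\kappa)$ be the class of such models with

$$\|A\|\le\kappa,\qquad\|A^{-1}\|\le\kappa,\qquad\|\Sigma\|\le\sigma^2 .$$

The experimenter knows $p,\kappa,\sigma$ and $\mu^*$. The DAG, its order, its weights and $\Sigma$ are unknown.

An *experiment* chooses $a$ with $\|a\|\le1$ and returns $n$ independent samples. A *design with $R$ rounds and $T$ experiments* performs at most $T$ experiments in at most $R$ batches. Each batch, including its size, may depend on earlier batches and on internal randomness. Passive designs have $R=1$. The design outputs a vector $\hat a$, which is *$\eta$-optimal* if

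$$\|A\hat a-\mu^*\|\le\eta\|\mu^*\|.$$

This is the relative distance used for evaluation in [1].

## 3 Design of the Intervention Strategy

Imagine cutting the causal order into $S$ consecutive blocks of size $b\approx p/S$. If the order were known, one could estimate all diagonal blocks of $A$ together with about $b$ random experiments, and then match the target one block at a time. Balancing the two costs suggests $\sqrt p$. Without the order, one cannot tell which entries to estimate or which variables to match first.

We use the residual correction

$$a\leftarrow a+\hat A^{-1}(\mu^*-Aa),$$

which makes no reference to an order. It settles the hidden blocks one after another if $\hat A$ has two properties. First, $\hat A$ must be exactly triangular in the true order, so that downstream errors never travel upstream. Second, $\hat A^{-1}$ must approximately invert each hidden diagonal block.

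Thresholding an estimate from $T$ random experiments gives the first property. It also discards all entries below about $T^{-1/2}$, and the resulting bias is under control only on blocks of size $\sqrt T$. We therefore measure a few randomly chosen columns to much higher precision and up-weight their small entries. The estimate still has no false positives, and its errors now have nearly zero mean and variance about $1/T$.

These errors are correlated within a column, so $\hat A-A$ need not have small spectral norm, even on one block. Acyclicity makes up for this. In forward substitution, the value that multiplies column $j$ is determined before the randomness of that column is used. The errors then add up essentially as martingale differences, which permits blocks of size nearly $T$.

### 3.1 Making the Strategy Robust to Noise

Iterates on unsettled blocks can grow exponentially, and so can the downstream effect of sampling noise. We handle the first problem by clipping. We handle the second by ignoring residuals below a slowly increasing threshold. A settled block then stops changing altogether, although the strategy never learns which blocks have settled.

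### 3.2 Theoretical Results

For fixed $\kappa\ge3136$, accuracy $1/4$ and success probability $2/3$, Theorems 1 and 2 in *Methods* give the following bounds on the number of experiments over $\mathcal M(p,\kappa)$. Here $\gamma=O(1/\log\kappa)$.

| Rounds | Necessary, even with known graph | Sufficient, with unknown graph |
|---|---|---|
| $1$ (passive) | $\Omega(p)$ | $p$ |
| $R\le\sqrt p$ | $\Omega(p/R^{1+\gamma})$ | $\tilde O(p/R)$ |
| unlimited | $\Omega(p^{1/(2+\gamma)})$ | $\tilde O(\sqrt p)$ |

## 4 Discussion

In well-conditioned linear causal models, $R\le\sqrt p$ rounds of active learning reduce the worst-case number of experiments by a factor of roughly $R$. This gain survives an unknown graph, cancellations between causal paths, and latent confounding.

The results have several limitations. First, we optimize experiments and rounds. Our bound on the sample size per experiment is a polynomial of high degree, and the optimal total sample size at constant noise level remains open. Second, for fixed $\kappa$ the exponents in the two bounds differ by $O(1/\log\kappa)$. Third, the mechanisms must be linear, and it must be possible to shift many variables at once. Finally, the constants are not tuned and we report no numerical experiments.

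## Methods

### Estimating Total Effects without False Positives

Let $p\ge2$ and $\kappa\ge1$. Fix $\eta,\delta\in(0,1/2)$ and an integer $1\le S\le p$, and put $\Lambda=\log(p\kappa/(\eta\delta))$. By rescaling, assume $\|\mu^*\|=1$. Set

$$b=\lceil p/S\rceil,\qquad H=\lceil\log_4p\rceil,\qquad\theta=\eta/(2p^{3/2}).$$

Let $L$ be the least positive integer with $2^L\ge16\Gamma\kappa^4\sqrt p/\theta$, where $\Gamma=2L\sqrt{p/\delta}$. Let $q\ge5$ be the least odd integer with $2^q\ge6Lp^2(H+1)/\delta$. Then $H,L,q=O(\Lambda)$. Finally, set

$$w=\lceil2\cdot10^5\kappa^4qHb\rceil,\qquad\tau_\ell=2^{-\ell}\kappa\sqrt{128/w},$$

$$K=14\Gamma\kappa^3\sqrt p,\qquad\zeta=\min\Big\{\frac{\tau_H}2,\ \frac{\theta}{24\Gamma\kappa^2\sqrt p}\Big\}.$$

We apply $\mathrm{soft}_\tau(y)=\mathrm{sign}(y)(|y|-\tau)_+$ and $\mathrm{clip}_\tau(y)=y-\mathrm{soft}_\tau(y)$ entrywise.

To *measure* a vector $v$ with $\|v\|_\infty\le K$, perform the intervention $v/(K\sqrt p)$ and multiply the sample mean by $K\sqrt p$. The result $\mathsf m(v)$ is $Av$ plus an error that does not depend on $v$.

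**Definition 1 (sketch).** For each $j\in[p]$, draw the following independently:

- a height $h_j\in\{0,\dots,H\}$ with $\mathbb P(h_j\ge\ell)=4^{-\ell}$ for $0\le\ell\le H$;
- for each $\rho\in[q]$, a uniform bucket $g_\rho(j)\in[w]$ and a uniform sign $\varsigma_\rho(j)$.

For all $0\le\ell\le H$, $\rho\in[q]$ and $c\in[w]$, form

$$v^{\ell,\rho,c}=\sum_{j:\ h_j\ge\ell,\ g_\rho(j)=c}\varsigma_\rho(j)e_j,\qquad y^{\ell,\rho,c}=\mathsf m(v^{\ell,\rho,c})-v^{\ell,\rho,c}.$$

For $\ell\le h_j$, put

$$u^\ell_{ij}=\mathrm{soft}_{\tau_\ell}\Big(\operatorname*{median}_{\rho\in[q]}\ \varsigma_\rho(j)\,y_i^{\ell,\rho,g_\rho(j)}\Big).$$

The sketch is $\hat A=I+\hat N$, where

$$\hat N_{ij}=u^0_{ij}+\sum_{\ell=1}^{h_j}4^\ell\big(u^\ell_{ij}-u^{\ell-1}_{ij}\big).\tag{1}$$

For the analysis only, number the variables in a causal order, so that $A$ is unit lower triangular. Cut $[p]$ into consecutive blocks $F_1,\dots,F_S$ of size at most $b$, and write $A_F$ for the diagonal block on $F$.

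**Proposition 1.** *Fix measurement errors with all entries at most $\zeta$ in absolute value. Let $\hat A_1,\dots,\hat A_L$ be independent sketches. With probability at least $1-3\delta/4$, all of them are unit lower triangular, and for every block $F$ the matrices $G_t=I-(\hat A_t)_F^{-1}A_F$ satisfy*

$$\|G_{t'}\cdots G_{t+1}G_t\|\le\Gamma\,2^{-(t'-t+1)}\qquad(1\le t\le t'\le L).\tag{2}$$

### Finding the Optimal Intervention

**Algorithm 1.**

1. In one round, compute independent sketches $\hat A_1,\dots,\hat A_L$. Set $a=0$. If a sketch is singular, output $a$.
2. For $s=1,\dots,S$:
   - Set $r=\mathrm{soft}_{s\theta}(\mu^*-\mathsf m(a))$ and $d_0=0$.
   - For $t=1,\dots,L$, set $d_t=\mathrm{clip}_K\big(d_{t-1}+\hat A_t^{-1}\,\mathrm{soft}_\zeta(r-\mathsf m(d_{t-1}))\big)$.
   - Set $a\leftarrow\mathrm{clip}_{2\kappa}(a+d_L)$.
3. Output $a$.

**Theorem 1.** *For a sample size $n\le1+\sigma^2(p\kappa/(\eta\delta))^{O(1)}$, for every model in $\mathcal M(p,\kappa)$ and every target, Algorithm 1 outputs an $\eta$-optimal intervention with probability at least $1-\delta$. It uses polynomially many arithmetic operations, $O(S\Lambda)$ rounds and $O(\kappa^4\Lambda^5p/S+S\Lambda)$ experiments.*

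*Consequently, the same guarantee can be achieved with*

$$O(\kappa^2\Lambda^3\sqrt p)$$

*experiments. For each $1\le R\le\sqrt p$, it can be achieved with $O(\kappa^4\Lambda^6p/R)$ experiments in at most $R$ rounds.*

The proofs are in Supplementary Information A and B.

### Lower Bound for All Designs

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $k\ge4$ be an integer, $\kappa\ge49k^3$ and $\gamma=\log4/\log k$. Consider a design with $R$ rounds and $T$ experiments that is given the DAG. Suppose that it outputs a $1/4$-optimal intervention with probability at least $2/3$, for every model in $\mathcal M(p,\kappa)$ and every target. Then*

$$T\ge\frac{c_0\,p}{k\,R^{1+\gamma}}\qquad\text{and}\qquad T\ge\Big(\frac{c_0\,p}k\Big)^{1/(2+\gamma)}.$$

*This holds for every sample size $n$, and also if experiments return exact means. If the design need only succeed for $\Sigma=\sigma^2I$, the same bounds hold with $T$ replaced by the total number of samples.*

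The last case has to count samples, because with independent noise and a known DAG, regression on enough observational samples recovers $B$. The proof is in Supplementary Information C and D. Taking $k=\lfloor(\kappa/49)^{1/3}\rfloor$ and combining the two theorems gives the following.

**Corollary 1.** *Let $p\to\infty$ and $\kappa\to\infty$ with $\kappa=p^{o(1)}$. For accuracy $1/4$ and success probability $2/3$, the least number of experiments of an $R$-round design for $\mathcal M(p,\kappa)$ is*

$$\frac{p^{1+o(1)}}{\min\{R,\sqrt p\}},$$

*uniformly in $R$, whether or not the DAG is given.*

---

# Supplementary Information

## A Proofs for the Sketch

Let $N=A-I$. It is strictly lower triangular and its rows have norm at most $\kappa$. For $\ell\le h_j$, the median in Definition 1 equals $N_{ij}+\xi^\ell_{ij}$, where

$$\xi^\ell_{ij}=\operatorname*{median}_{\rho\in[q]}\ \varsigma_\rho(j)\Big(\sum_{k\ne j:\ h_k\ge\ell,\ g_\rho(k)=g_\rho(j)}\varsigma_\rho(k)N_{ik}+\mathrm{err}^{\ell,\rho,g_\rho(j)}_i\Big)\tag{3}$$

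and $\mathrm{err}$ denotes the fixed measurement errors. Formula (3) does not involve $h_j$. We use it to define $\xi^\ell_{ij}$ for all $\ell\le H$.

**Lemma 1.** *For all $i,j,\ell$, we have $\mathbb P(|\xi^\ell_{ij}|>\tau_\ell)\le2\cdot2^{-q}$.*

*Proof.* Let

$$Y=\sum_k\mathbf 1[h_k\ge\ell]\min\{1,4N_{ik}^2/\tau_\ell^2\}.$$

The summands are independent and lie in $[0,1]$, and $\mathbb EY\le4^{-\ell}\cdot4\kappa^2/\tau_\ell^2=w/32$. The Chernoff bound gives $\mathbb P(Y>w/16)\le e^{-w/96}\le2^{-q}$.

Condition on heights with $Y\le w/16$, and fix $\rho$. Each index $k\neq j$ with $h_k\ge\ell$ and $|N_{ik}|>\tau_\ell/2$ falls into the bucket of $j$ with probability $1/w$. Apply a union bound to these indices and Chebyshev's inequality to the signed sum over the others. This shows that the sum in (3) exceeds $\tau_\ell/2$ in absolute value with probability at most $Y/w\le1/16$.

The measurement error is at most $\zeta\le\tau_\ell/2$. Hence $|\xi^\ell_{ij}|>\tau_\ell$ requires more than half of the $q$ conditionally independent repetitions to fail. This has probability at most $2^q16^{-q/2}=2^{-q}$. ∎

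Define the *ideal sketch* by (1), with

$$u^\ell_{ij}=\mathrm{soft}_{\tau_\ell}\big(N_{ij}+\mathrm{clip}_{\tau_\ell}(\xi^\ell_{ij})\big)\qquad(0\le\ell\le H).$$

It equals the actual sketch whenever $|\xi^\ell_{ij}|\le\tau_\ell$ for all $i,j,\ell$. It always satisfies

$$|u^\ell_{ij}-N_{ij}|\le2\tau_\ell,\qquad N_{ij}=0\ \Longrightarrow\ u^\ell_{ij}=0.\tag{4}$$

In particular, it is unit lower triangular.

Write $j\sim k$ if $g_\rho(j)=g_\rho(k)$ for some $\rho$, so that also $j\sim j$. Call the buckets *good* if, for every block $F$ and every $j\in F$, at most $q$ indices $k\in F$ satisfy $k\sim j$.

**Lemma 2.** *Fix the signs and a good choice of buckets. For every block $F$ and every $z\in\mathbb R^F$, the ideal sketch satisfies*

$$\mathbb E\|z-\hat A_F^{-1}A_Fz\|^2\le\tfrac14\|z\|^2,$$

*where the expectation is over the heights.*

*Proof.* The heights take finitely many values, so all expectations are finite. Write $\hat A_F=A_F+\Delta+E$, where

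$$E_{ij}=u^H_{ij}-N_{ij},\qquad\Delta_{ij}=\sum_{\ell=1}^H\big(4^\ell\mathbf 1[h_j\ge\ell]-1\big)\big(u^\ell_{ij}-u^{\ell-1}_{ij}\big).$$

By (4) and $2^H\ge\sqrt p$, we have $\|E\|\le2b\tau_H\le2\tau_0\sqrt b$. Let $\Delta_j$ be column $j$ of $\Delta$, and let $\hat z=\hat A_F^{-1}A_Fz$. We record three facts.

(i) By (3), $\Delta_j$ depends only on the heights $h_k$ with $k\sim j$.

(ii) Given all heights except $h_j$, the numbers $u^\ell_{ij}$ are fixed and $\Delta_j$ has mean zero. The covariance of $4^\ell\mathbf 1[h_j\ge\ell]$ and $4^{\ell'}\mathbf 1[h_j\ge\ell']$ is $4^{\min(\ell,\ell')}-1$. Also $|u^\ell_{ij}-u^{\ell-1}_{ij}|\le6\tau_\ell$. The conditional second moment of $\Delta_{ij}$ is therefore at most

$$36\tau_0^2\sum_{\ell,\ell'=1}^H2^{-|\ell-\ell'|}\le108H\tau_0^2.$$

(iii) By (3) and (4), row $i$ of $\hat A$ depends only on the heights $h_k$ with $k<i$. By forward substitution, $\hat z_j$ depends only on the heights $h_k$ with $k<j$.

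Suppose $j<k$ and $j\not\sim k$. Then none of $\Delta_j,\hat z_j,\hat z_k$ depends on $h_k$. Integrating over $h_k$ gives $\mathbb E[\langle\Delta_j,\Delta_k\rangle\hat z_j\hat z_k]=0$. For the remaining pairs, use $2\langle x,y\rangle\le\|x\|^2+\|y\|^2$ and the goodness of the buckets. Together with (ii) and (iii), this yields

$$\mathbb E\|\Delta\hat z\|^2\le q\sum_{j\in F}\mathbb E\big[\|\Delta_j\|^2\hat z_j^2\big]\le108\,qHb\,\tau_0^2\ \mathbb E\|\hat z\|^2 .$$

Since $F$ is an interval of the order, $A_F^{-1}$ is a diagonal block of $A^{-1}$ and has norm at most $\kappa$. From $\hat z-z=-A_F^{-1}(\Delta+E)\hat z$ and the choice of $w$,

$$\|\hat z-z\|_{L^2}\le13\kappa\tau_0\sqrt{qHb}\,\|\hat z\|_{L^2}\le\tfrac13\big(\|z\|+\|\hat z-z\|_{L^2}\big).$$

Rearranging proves the lemma. ∎

*Proof of Proposition 1.* For $j\in F$, count the pairs $(\rho,k)$ with $k\in F\setminus\{j\}$ and $g_\rho(k)=g_\rho(j)$. This count is binomial with mean at most $qb/w\le1$. It reaches $q$ with probability at most $1/q!\le2^{-q}$. Together with Lemma 1, this shows that all $L$ sketches have good buckets and equal their ideal versions, except with probability $3Lp^2(H+1)2^{-q}\le\delta/2$.

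Now consider the ideal sketches, conditioned only on signs and good buckets. They are independent, so repeated use of Lemma 2 gives

$$\mathbb E\|G_{t'}\cdots G_t\|_{\mathrm{Frob}}^2\le|F|\,4^{-(t'-t+1)}.$$

By Markov's inequality and a union bound over $F,t,t'$, inequality (2) fails with probability at most $L^2p/\Gamma^2=\delta/4$. ∎

## B Proof of the Upper Bound

*Proof of Theorem 1.* Algorithm 1 uses $1+S(L+1)$ rounds and $T=L(H+1)qw+S(L+1)$ experiments. These are within the stated bounds.

Each measurement error is $K\sqrt p\,A\bar\epsilon$, where $\bar\epsilon$ is an average of $n$ noise vectors. The errors are independent of the algorithm's internal randomness. Their entries are Gaussian with variance at most $K^2p\kappa^2\sigma^2/n$. Take

$$n=\max\big\{1,\ \lceil2K^2p\kappa^2\sigma^2\zeta^{-2}\log(8pT/\delta)\rceil\big\}.$$

Then all entries are at most $\zeta$ in absolute value, except with probability $\delta/4$. Assume this event and the conclusion of Proposition 1. The rest of the argument is deterministic.

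We show by induction that after step $s$ of the outer loop,

$$|(\mu^*-Aa)_i|\le(s+1)\theta-\zeta\qquad\text{for all }i\in F_1\cup\dots\cup F_s.\tag{5}$$

The case $s=0$ is empty. Consider step $s$, and put $P=F_1\cup\dots\cup F_{s-1}$ and $F=F_s$.

*Settled blocks do not move.* The induction hypothesis gives $r_P=0$. Suppose $d_{t-1}$ vanishes on $P$. Then so does $Ad_{t-1}$, and hence so does $\mathrm{soft}_\zeta(r-\mathsf m(d_{t-1}))$. Since $\hat A_t^{-1}$ is lower triangular, $d_t$ vanishes on $P$ too. Thus every $d_t$ vanishes on $P$.

*The next block converges.* Since $\|a\|_\infty\le2\kappa$, we have $\|r\|\le4\kappa^2\sqrt p$. Hence $z=A_F^{-1}r_F$ has norm at most $4\kappa^3\sqrt p$. Put $f_t=z-(d_t)_F$. As long as clipping does not act on $F$,

$$f_t=G_tf_{t-1}-(I-G_t)A_F^{-1}\chi_t,\qquad\|\chi_t\|_\infty\le2\zeta,$$

where $\chi_t$ collects the measurement and thresholding errors. Unrolling this recursion and using (2) gives

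$$\|f_t\|\le\Gamma2^{-t}\|z\|+6\Gamma\kappa\zeta\sqrt p.$$

So the value of $(d_t)_F$ before clipping has norm at most $K$. By induction on $t$, clipping never acts on $F$. The choices of $L$ and $\zeta$ now give $\|A_Ff_L\|\le\theta/2$.

*The update.* The residual of $a+d_L$ on $P$ is that of $a$. On $F$ it equals $(\mu^*-Aa-r)_F+A_Ff_L$. Its entries there are at most

$$s\theta+\zeta+\theta/2\le(s+1)\theta-\zeta$$

in absolute value. Since $P\cup F$ is an initial segment of the order,

$$\|(a+d_L)_{P\cup F}\|\le\kappa\big(1+(s+1)\theta\sqrt p\big)\le2\kappa.$$

The final clipping therefore changes only later coordinates, which do not affect the residual on $P\cup F$. This proves (5).

For $s=S$ we obtain $\|\mu^*-Aa\|\le(S+1)\theta\sqrt p\le\eta$.

It remains to choose $S$. The one-round design that shifts each variable separately uses $p$ experiments. With polynomial sample size it estimates $A$ within $\eta/(2\kappa)$ in spectral norm, and inverting the estimate gives an $\eta$-optimal output.

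For unlimited rounds, take $S=\lceil\kappa^2\Lambda^2\sqrt p\,\rceil$ if this is at most $p$, and the one-round design otherwise. For $R\le\sqrt p$ rounds, take $S=\lfloor(R-1)/(L+1)\rfloor$ if this is positive, and the one-round design otherwise. ∎

## C A Long and Well-Conditioned Network

A *wire* is a weighted DAG on a vertex set $V$ with two terminals, an input $\iota$ and an output $o$. Its matrix is $M=I-W$, where $W_{vu}$ is the weight of the edge $u\to v$. Thus $(M^{-1})_{vu}$ is the sum, over all paths from $u$ to $v$, of the product of the edge weights.

A path with unit weights has $(M^{-1})_{o\iota}=1$, but $\|M^{-1}\|$ grows with its length. The following construction avoids this growth.

**Lemma 3.** *For all integers $k\ge4$ and $d\ge0$, there is a wire with these properties.*

*(a) $|V|\le2(2k)^d$ and $\|M\|,\|M^{-1}\|\le49k^3$.*

*(b) $(M^{-1})_{o\iota}=1$, and row $o$ of $M^{-1}$ has norm at most $2$.*

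*(c) The vertices have levels in $\{0,\dots,D\}$, where $D=k^d-1$. The input has level $0$, the output has level $D$, and no edge raises the level by more than one.*

*(d) For each $1\le\lambda\le D$, fewer than $2^{d+1}$ edges, in either direction, join the levels below $\lambda$ to the remaining levels.*

*Proof.* The wire of order $0$ is a single vertex. For order $d\ge1$, form two chains. Each consists of $k$ wires of order $d-1$, with an edge of weight $1$ from each output to the next input. Let $s_i$ and $t_i$ be the first input and last output of chain $i$. Add new vertices $\iota,o$ and five edges:

| Edge | $\iota\to s_1$ | $\iota\to s_2$ | $t_1\to s_2$ | $t_1\to o$ | $t_2\to o$ |
|---|---|---|---|---|---|
| Weight | $1/k$ | $-k$ | $k^2$ | $k$ | $-1/k$ |

The result is acyclic. The first chain carries a weak copy of the signal. The second carries the amplified disturbances of the first, which are subtracted at the output.

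*(b)* By induction, each constituent wire has path sum $1$ from its input to its output. The path sum from $\iota$ to $s_2$ is then $k^2/k-k=0$. From $t_1$ to $o$ it is $k-k^2/k=0$, and from $\iota$ to $o$ it is $1$.

For a wire $c$, let $\alpha_c$ be the input column and $\alpha'_c$ the output row of its inverse matrix, both viewed as vectors and extended by zeros. The cancellations give

$$\alpha=e_\iota+e_o+\frac1k\sum_{c\in\text{chain }1}\alpha_c,\qquad\alpha'=e_\iota+e_o-\frac1k\sum_{c\in\text{chain }2}\alpha'_c.\tag{6}$$

The summands have disjoint supports, so inductively $\|\alpha'\|^2\le2+4/k\le4$.

*(a)* The vertex count satisfies $n_d=2kn_{d-1}+2$ with $n_0=1$, so $n_d\le2(2k)^d$. The absolute row and column sums of $M$ are at most $1+k+k^2$, which bounds $\|M\|$.

For the inverse, consider all wires that occur in the recursion, counting each newly added vertex as a wire of order $0$. Call the $2k+2$ constituents of a wire *siblings*. Let $X$ and $X'$ have columns $\alpha_c$ and $\alpha'_c$, indexed by all these wires.

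By (6), $X=P+XQ$. The columns of $P$ are the indicators of the terminal sets. Each wire has at most two terminals and each vertex is a terminal of at most two wires, so $\|P\|\le2$. The columns of $Q$ have disjoint supports and norm at most $k^{-1/2}\le1/2$. Hence $\|X\|\le4$, and likewise $\|X'\|\le4$.

Two distinct vertices $u,v$ lie in a unique pair of distinct siblings $c'\ni u$ and $c\ni v$. Every path from $u$ to $v$ leaves $c'$ at its output and enters $c$ at its input. Therefore

$$M^{-1}=I+XCX'^{\top}.$$

Here $C_{cc'}$ is the path sum from the output of $c'$ to the input of $c$ for distinct siblings, and zero otherwise. The matrix $C$ is block diagonal, with blocks of size at most $2k+2$ and entries in $\{0,1,\pm1/k,k^2\}$. So $\|C\|\le3k^3$ and $\|M^{-1}\|\le1+48k^3$.

*(c), (d)* In each chain, shift the levels of the $i$-th wire by $(i-1)k^{d-1}$. Place $\iota$ at level $0$ and $o$ at level $D$. The edges between consecutive wires raise the level by one. Of the five new edges, $t_1\to s_2$ goes from level $D$ to level $0$, and the others stay within a level. By induction, each chain contributes at most $2^d-1$ edges to a given cut. The total is at most $2^{d+1}-1$. ∎

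## D Proof of the Lower Bound

### D.1 Reductions and the hard model

It suffices to treat experiments that return exact means. By linearity, the norm constraint on interventions then plays no role. Indeed, for $\Sigma=(\sigma/\kappa)^2A^{-1}A^{-\top}$, samples have law $\mathcal N(Aa,(\sigma/\kappa)^2I)$, so any number of them can be simulated from $Aa$. For $\Sigma=\sigma^2I$, one sample can be simulated by drawing $\epsilon$ and requesting the exact mean at $a+\epsilon$.

A design has at most $T$ nonempty rounds, so assume $R\le T$. Put $\beta=\lceil T/R\rceil$. Splitting and padding batches gives a design with exactly $R'=2R$ rounds of exactly $\beta$ experiments each.

Take the wire of Lemma 3 with the least $d$ such that $k^d>4R$. Then $D\ge2R'$ and $k^d\le4kR$. Put

$$m=\lfloor p/|V|\rfloor,\qquad\nu=R'\beta\,2^{d+1}\le8T\,2^d.$$

We will show that $m\le C_1\nu$ for an absolute constant $C_1\ge4$. We may therefore assume $m\ge\nu+3$.

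Replace each vertex by $m$ variables, and leave any remaining variables isolated. Draw independent Haar-distributed matrices $U_v\in O(m)$ for $v\in V$. Define the total-effect matrix by the blocks

$$A_{vu}=M_{vu}\,U_vU_u^\top .$$

It is unit triangular and, apart from the isolated variables, orthogonally similar to $M\otimes I_m$. So the model lies in $\mathcal M(p,\kappa)$. The off-diagonal blocks of $B$ are $-(M^{-1})_{vu}U_vU_u^\top$. Its DAG is thus almost surely one fixed graph, and revealing it gives no information.

Let $\mu^*$ equal a fixed unit vector $\mu_0\in\mathbb R^m$ on block $\iota$, and zero elsewhere. With $\psi=U_\iota^\top\mu_0$, Lemma 3(b) gives $a^*_o=U_o\psi$.

Fix the design's internal randomness so that it succeeds with probability at least $2/3$ over $(U_v)$. We also strengthen the experiments. On input $a=(a_u)_{u\in V}$, an experiment reveals $U_vU_u^\top a_u$ for every edge $u\to v$ of the wire. These answers determine $Aa$. Let $\mathcal T_t$ be the $\sigma$-field generated by the answers in the first $t$ rounds.

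We track information about

$$Z=U_\iota^\top(\sqrt m\,\mu_0+g),$$

where $g\sim\mathcal N(0,I_m)$ is independent of $(U_v)$ and is never revealed. Given $(U_v)$, the vector $Z$ has law $\mathcal N(\sqrt m\,\psi,I_m)$. All mutual informations below are therefore finite.

### D.2 Information that crosses one cut

Fix $1\le\lambda\le D$. Call a vertex *low* if its level is below $\lambda$, and *high* otherwise. Let $\mathcal U_\lambda$ be generated by the matrices $U_v$ of the high vertices.

Put $\mathcal F_t=\mathcal T_t\vee\mathcal U_\lambda$. Let $\mathcal F_t^+$ contain in addition the answers of round $t+1$ on edges from low to high vertices. Then $\mathcal F_t\subseteq\mathcal F_t^+\subseteq\mathcal F_{t+1}$. Define

$$\mathrm{leak}(t,\lambda)=I(Z;\mathcal F_{t+1}\mid\mathcal F_t^+).$$

**Lemma 4.** *For every $\lambda$,*

$$\sum_{t=0}^{R'-1}\mathrm{leak}(t,\lambda)\le\frac\nu2\log\frac{2m}\nu+\frac12\log(12\pi em).$$

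*Proof.* Consider an experiment $a$ in round $t+1$ and an edge $u\to v$ that crosses the cut. The vector $U_u^\top a_u$ is $\mathcal F_t^+$-measurable. This is immediate if $u$ is high. If $v$ is high, the vector equals $U_v^\top$ times the answer.

Put $\nu_t=t\beta2^{d+1}$. By Lemma 3(d), Gram–Schmidt with padding produces orthonormal vectors $c_1,\dots,c_\nu$ with the following property. The first $\nu_{t+1}$ of them are $\mathcal F_t^+$-measurable, and their span contains all the vectors $U_u^\top a_u$ on crossing edges up to round $t+1$.

We claim that, given $\mathcal F_{t+1}$, the law of $Z$ is invariant under orthogonal maps that fix $c_1,\dots,c_{\nu_{t+1}}$. To see this, first condition on $\mathcal U_\lambda$ and on the matrices $U_uU_\iota^\top$ for low $u$. These are jointly independent of $U_\iota$. Answers on non-crossing edges then reveal nothing new.

An answer on a crossing edge reveals the image or the preimage of a known vector under $U_\iota$. In both cases it imposes a relation $U_\iota c=y$ with $c=U_u^\top a_u$. Conditioning the uniform law on a coset on one more such image or preimage gives the uniform law on a smaller coset. By induction, $U_\iota$ is uniform among the orthogonal matrices that satisfy all the relations. This set is invariant under right multiplication by the maps in the claim. Averaging over the extra conditioning proves the claim.

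Let

$$Y_t=\big(\|Z\|^2,\langle c_1,Z\rangle,\dots,\langle c_{\nu_t},Z\rangle\big).$$

Given $\mathcal F_{t+1}$ and $Y_{t+1}$, the claim shows that $Z$ is uniform on a sphere determined by $\mathcal F_t^+$ and $Y_{t+1}$. Writing $h$ for differential entropy, we obtain

$$\begin{aligned}\mathrm{leak}(t,\lambda)&=h(Y_{t+1}\mid\mathcal F_t^+)-h(Y_{t+1}\mid\mathcal F_{t+1})\\&\le h(Y_t\mid\mathcal F_t)-h(Y_{t+1}\mid\mathcal F_{t+1})+\sum_{\nu_t<i\le\nu_{t+1}}h(\langle c_i,Z\rangle).\end{aligned}$$

The estimates below also show that these entropies are finite. Summing over $t$ bounds the total leak by

$$h(\|Z\|^2)+\sum_{i\le\nu}h(\langle c_i,Z\rangle)-h\big(Y_{R'}\mid(U_v)_{v\in V}\big).$$

Since $\operatorname{Var}\|Z\|^2=6m$, the first term is at most $\frac12\log(12\pi em)$. Since $\sum_i\mathbb E\langle c_i,Z\rangle^2\le2m$, the second is at most $\frac\nu2\log(2\pi e\cdot2m/\nu)$.

For the last term, replace $\|Z\|^2$ by $\|Z\|^2-\sum_i\langle c_i,Z\rangle^2$. This change of variables preserves volume. Given $(U_v)$, the result consists of $\nu$ independent Gaussians of variance one and an independent noncentral $\chi^2$ variable with $m-\nu\ge3$ degrees of freedom. The latter is a $\chi^2_2$ variable plus an independent term, so its entropy is positive. The subtracted entropy is therefore at least $\frac\nu2\log(2\pi e)$. ∎

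### D.3 Averaging over moving cuts

*Proof of Theorem 2.* Put $J(t,\lambda)=I(Z;\mathcal T_t\vee\mathcal U_\lambda)$. Since $\iota$ has level $0$, we have $J(0,\lambda)=0$ for $\lambda\ge1$.

By Lemma 3(c), every edge from a low to a high vertex starts at level $\lambda-1$. Hence $\mathcal F_t^+\subseteq\mathcal T_t\vee\mathcal U_{\lambda-1}$, and for $\lambda\ge2$,

$$J(t+1,\lambda)\le J(t,\lambda-1)+\mathrm{leak}(t,\lambda).$$

For each starting level $1\le\lambda_0\le D-R'$, it follows that

$$I(Z;\mathcal T_{R'},U_o)\le J(R',\lambda_0+R')\le\sum_{t=0}^{R'-1}\mathrm{leak}(t,\lambda_0+t+1).$$

Average over $\lambda_0$. Each pair $(t,\lambda)$ occurs at most once, and $D/(D-R')\le2$. Lemma 4 gives

$$I(Z;\mathcal T_{R'},U_o)\le\nu\log(2m/\nu)+\log(12\pi em).\tag{7}$$

We now bound the same information from below. When the design succeeds, Lemma 3(b) gives $\|U_o^\top\hat a_o-\psi\|\le1/2$. Let $\hat\psi$ be the normalization of $U_o^\top\hat a_o$, or a fixed unit vector if this is zero. On success, $\langle\hat\psi,\psi\rangle\ge\sqrt3/2$. Thus

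$$\mathbb E\langle\hat\psi,Z\rangle\ge\sqrt m\Big(\frac23\cdot\frac{\sqrt3}2-\frac13\Big)=\frac{\sqrt3-1}3\sqrt m.$$

The vector $Z$ is the sum of a standard Gaussian and an independent uniform point on the sphere of radius $\sqrt m$. Hence $\mathbb Ee^{s\langle y,Z\rangle}\le e^{s^2}$ for every fixed unit vector $y$. The Donsker–Varadhan inequality, applied against the product of the laws of $Z$ and $\hat\psi$, yields

$$I(Z;\mathcal T_{R'},U_o)\ge I(Z;\hat\psi)\ge\sup_s\big(s\,\mathbb E\langle\hat\psi,Z\rangle-s^2\big)\ge\frac m{70}.\tag{8}$$

Since $\nu\ge1$, inequalities (7) and (8) force $m\le C_1\nu$ for an absolute constant $C_1$. Therefore

$$p<(m+1)|V|\le32C_1T(4k)^d=32C_1T(k^d)^{1+\gamma}\le2048\,C_1\,k\,T\,R^{1+\gamma}.$$

The last step uses $k^d\le4kR$ and $(4k)^\gamma\le16$. This is the first bound. The second follows from $R\le T$. ∎

## E Related Works

**Causal mean matching.** Zhang, Squires and Uhler [2] introduced the problem. They work with population distributions and causal sufficiency, and locate the targets by searching upstream. The linear model, the unit-norm constraint and the error criterion used here are from [1]. Causal Bayesian optimization [7] and linear causal bandits [8] optimize a single outcome variable. We are not aware of an earlier $o(p)$ bound on the number of shift experiments for arbitrary targets in dense, confounded models with unknown order.

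**Matrix–vector complexity.** An exact experiment is a product with $A$, and products with $A^\top$ are unavailable. Dereziński, Epperly and Meyer [3, Theorem 1.2] prove that, for large $p$, reaching relative residual $1/2$ with probability $2/3$ takes $\lceil p/2\rceil$ such products, even for orthogonal matrices. Further barriers appear in [5]. Chen et al. [4] determine the complexity for normal matrices with an angular gap in the spectrum. Their upper bound extends to diagonalizable matrices, whereas a total-effect matrix other than $I$ is never diagonalizable. In this language, Theorem 1 solves well-conditioned systems that are unit triangular after an unknown permutation. Estimating a *known* pattern of entries, as in the known-order argument of Section 3, is studied in [6].

**Techniques.** The sketch combines CountSketch [9], geometric subsampling [10] and randomized telescoping [11]. Keeping small entries at random and reweighting them goes back to [12]. Martingale arguments for randomized elimination appear, for Laplacian matrices, in [13]. The second chain in Lemma 3 borrows the idea of transmitting amplified channel noise from the Schalkwijk–Kailath scheme [14]. Conditioning a Haar matrix on adaptive queries is used in [3]. The cut that advances one level per round follows pointer-chasing and distributed lower bounds [15, 16].
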